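\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exactness and Convergence of the Semidefinite Relaxation of the Inverse Wulff Problem by Means of an Explicit Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse Wulff problem asks for the anisotropy function that minimizes the anisoperimetric ratio of a given Jordan curve. \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a proved that its finite dimensional approximations have an exact semidefinite relaxation and that their optimal ratios converge to the infimum. We give a short self-contained proof of both assertions. A single integral along the curve produces the minimizer, and the discriminant of a quadratic polynomial shows that it is optimal. Exactness and convergence both follow from this one inequality. The argument also gives the value of the limit and the error bound $O(1/N)$ for $N$ Fourier modes.
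\end{abstract}

\section{Introduction}

Among plane curves enclosing a given area, the circle is the shortest. If length is weighted by an anisotropy function $\sigma$ of the tangent angle, the role of the circle passes to the boundary of the Wulff shape $W_\sigma$ \cite{Wulff,DP}. In other words, a Jordan curve $\Gamma$ with weighted length $L_\sigma$ and enclosed area $\Ar$ has anisoperimetric ratio
\[
\Pi_\sigma(\Gamma)=\frac{L_\sigma^2}{4|W_\sigma|\Ar}\ge1 .
\]
When a crystal is observed, however, the curve is known and the anisotropy is not. This led \v{S}ev\v{c}ovi\v{c} and Trnovsk\'a \cite{ST} to the inverse Wulff problem, in which $\Pi_\sigma(\Gamma)$ is minimized over $\sigma$. Restricted to $N$ Fourier modes, it becomes an indefinite quadratic program with linear matrix inequalities. Their main result has two parts: the \emph{enhanced semidefinite relaxation} of this program is exact \cite[Theorems 5.1 and 5.2]{ST}, and the resulting ratios converge to the infimum as $N\to\infty$ \cite[Theorem 6.1]{ST}.

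The work in their proof of exactness lies in showing that a matrix $P_0+\varrho A^TA$ is positive semidefinite for large $\varrho$. They form a Toeplitz matrix from the curve, estimate its $3\times3$ minors, sum the estimates according to the parity of $N$, and then apply a Schur complement and the Sherman--Morrison formula \cite[Propositions 4.1--4.3]{ST}. Finiteness of the optimal value comes from the anisoperimetric inequality. Convergence is a separate argument based on two matrix criteria for nonnegativity. The sequel \cite{ST2} uses the same sufficient condition for exactness.

Our purpose is to replace these steps by one observation: the minimizer can be written down. It is the positive function
\[
h(\theta)=\frac1{2\pi}\int_\Gamma g(\theta-\nu)\dd s,\qquad g(\tau)=(\pi-\tau)\sin\tau\quad(0\le\tau\le2\pi),
\]
where $\nu$ is the tangent angle and $g$ is extended periodically. Let $Q$ be the quadratic form that expresses the area of the Wulff shape. Wirtinger's inequality, applied to $f-\lambda h$, gives $L_f^2\ge4Q(h)Q(f)$ for all $f$, with no sign or convexity condition. The case $L_f=0$ is what exactness requires. Convergence follows because equality holds at $h$, and the Fej\'er means of $h$ are admissible.

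The ingredients are known in convex geometry; our contribution is their use in this problem. The kernel $g/2\pi$ is the Green function that recovers a support function from a radius of curvature (see Berg \cite{Berg} and, in this form, Harrell and Henrot \cite[Section 2.1]{HH}). Thus $h$ is the support function of the convex curve with the same distribution of tangents as $\Gamma$, for which we refer to Charon and Pierron \cite{CP}. Our inequality is a form of Minkowski's mixed area inequality. Its case $L_f=0$ was obtained by Colesanti and Saor\'{\i}n G\'omez \cite[Corollary 1]{CS} from Minkowski's existence theorem, smooth approximation and the second variation of the Brunn--Minkowski inequality. The discriminant argument is Acz\'el's \cite{Aczel}, and deducing mixed volume inequalities from the signature of a quadratic form goes back to Hilbert (see \cite{SvH}). None of these results is assumed below.

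Sections 2 and 3 state the problem. Section 4 introduces $h$ and proves the inequality. Exactness is derived in Section 5 and convergence in Section 6, and the three theorems carry the same numbers as in \cite{ST}. The classical bound $\Pi_\sigma\ge1$ is needed only because the statement of Theorem 6.1 includes it. We recall a short proof in the Appendix.

\section{Preliminaries and notation}

\subsection{Plane curves}

We fix a $C^1$ smooth Jordan curve $\Gamma$ of length $L$ enclosing the area $\Ar$, parameterized counterclockwise by arc length $s$. Its unit tangent is $(\cos\nu,\sin\nu)^T$ and its inward normal is $\bm n(\nu)=(-\sin\nu,\cos\nu)^T$. The tangent of a closed curve integrates to zero, so
\begin{equation}\label{closed}
\int_\Gamma e^{\pm i\nu}\dd s=0 .
\end{equation}

\subsection{The anisoperimetric ratio}

Let $W^{r,2}_{per}$ be the Sobolev space of real $2\pi$-periodic functions with $r$ square integrable derivatives. For $f,u\in W^{1,2}_{per}$ put
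\[
L_f=\int_\Gamma f(\nu)\dd s,\qquad B(u,f)=\frac12\int_0^{2\pi}(uf-u'f')\dd\theta,\qquad Q(f)=B(f,f).
\]
The admissible anisotropy functions form the cone
\[
\K=\{\sigma\in W^{2,2}_{per}\ |\ \sigma\ge0,\ \sigma+\sigma''\ge0\ \text{a.e.}\}.
\]
For $\sigma\in\K$, the Wulff shape $W_\sigma=\{\bm w\in\R^2\ |\ -\bm w^T\bm n(\theta)\le\sigma(\theta)\ \text{for all }\theta\}$ has area $|W_\sigma|=Q(\sigma)$. This is the usual formula for area in terms of the support function. The inverse Wulff problem is therefore to find
\[
\inf_{\sigma\in\K}\Pi_\sigma(\Gamma),\qquad \Pi_\sigma(\Gamma)=\frac{L_\sigma^2}{4Q(\sigma)\Ar},
\]
where $\Pi_\sigma(\Gamma)=+\infty$ if $Q(\sigma)=0$. The ratio does not change when $\sigma$ is multiplied by a positive number.

\section{Fourier series representation}

\subsection{Energy and area}

Write $f_k=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-ik\theta}\dd\theta$ and $c_k=\int_\Gamma e^{-ik\nu}\dd s$. The Fourier series of $f\in W^{1,2}_{per}$ converges uniformly. Termwise integration and Parseval's identity give
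\begin{equation}\label{fourier}
L_f=\sum_{k\in\Z}\bar c_kf_k,\qquad B(u,f)=\pi\sum_{k\in\Z}(1-k^2)\bar u_kf_k .
\end{equation}
Since $1-k^2\le0$ for $k\ne0$, the second formula contains Wirtinger's inequality:
\begin{equation}\label{wirt}
f_0=0\quad\Longrightarrow\quad Q(f)\le0 .
\end{equation}

\subsection{The finite dimensional problem}

Let $\K^N$ consist of the trigonometric polynomials in $\K$ of degree less than $N$. By scale invariance, minimizing the ratio over $\K^N$ amounts to solving
\begin{equation}\label{PN}
\max\ Q(\sigma)\qquad\text{s.t.}\quad L_\sigma=L,\quad\sigma\in\K^N .
\end{equation}

We recall the matrix form given to this problem in \cite{ST}. For $x=[x^R;x^I]\in\R^{2N}$ put $z_k=x^R_k+ix^I_k$, $0\le k<N$. Let $P_0=\operatorname{diag}(p_0,\dots,p_{N-1},p_0,\dots,p_{N-1})$, where $p_0=-\pi$ and $p_k=2\pi(k^2-1)$ for $k\ge1$. Define the $2\times2N$ matrix $A$ and the vector $b$ by
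\[
Ax=\Bigl(c_0x^R_0+2\Re\sum_{k=1}^{N-1}\bar c_kz_k,\ \ x^I_0\Bigr)^T,\qquad b=(L,0)^T .
\]
If $x_0^I=0$, the $z_k$ are the coefficients of a real trigonometric polynomial $f$, and \eqref{fourier} reads
\begin{equation}\label{dict}
x^TP_0x=-Q(f),\qquad Ax=(L_f,0)^T .
\end{equation}
Let $\C_N$ be the set of those $x$ for which there are Hermitian $N\times N$ matrices $F,G\succeq0$ with
\[
\sum_{p=k+1}^NF_{p,p-k}=z_k,\qquad\sum_{p=k+1}^NG_{p,p-k}=(1-k^2)z_k\qquad(0\le k<N).
\]
The matrix form of \eqref{PN} is
\begin{equation}\label{QP}
\min\ x^TP_0x\qquad\text{s.t.}\quad Ax=b,\quad x\in\C_N .
\end{equation}
Indeed, the conditions on $F$ say that $f(\theta)=\sum_{p,q}F_{pq}e^{i(p-q)\theta}$, which implies $f\ge0$. Conversely, by the Fej\'er--Riesz theorem every nonnegative trigonometric polynomial of degree less than $N$ equals $|\sum_{p=1}^Nv_pe^{ip\theta}|^2$ for some $v\in\mathbb C^N$, and one can take $F=vv^*$. The same holds for $G$ and $f+f''$. This identification only explains the formulation; the proofs below do not depend on it.

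\section{The optimal anisotropy function of a curve}

\begin{defi}
Let $g$ be the $2\pi$-periodic function equal to $(\pi-\tau)\sin\tau$ for $\tau\in[0,2\pi]$. We set
\[
h(\theta)=\frac1{2\pi}\int_\Gamma g(\theta-\nu)\dd s,\qquad \Ar_*=\frac12L_h .
\]
\end{defi}

\begin{ex}
Let $\Gamma$ be the capsule of \cite[Example 4.2]{ST}, made of two horizontal segments of length $l$ and two semicircles of radius $r$. As $g$ has mean $1$ and $g(\theta)+g(\theta-\pi)=\pi|\sin\theta|$, we find $h(\theta)=r+\frac l2|\sin\theta|$ and $\Ar_*=2lr+\pi r^2=\Ar$. In particular, $h$ need not lie in $W^{2,2}_{per}$. In general it is a minimizer in the $W^{1,2}_{per}$ closure of $\K$.
\end{ex}

\begin{lem}\label{lem}
The function $h$ is positive and Lipschitz continuous, and
\begin{equation}\label{hk}
2\pi(1-k^2)h_k=c_k\qquad\text{for all }k\in\Z .
\end{equation}
\end{lem}

\begin{proof}
The function $g$ is Lipschitz and nonnegative, and hence so is $h$. Since $g$ vanishes only on $\pi\Z$, a zero of $h$ would make all tangents of $\Gamma$ parallel, and $\Gamma$ would lie in a line. Thus $h>0$.

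For $k=\pm1$, \eqref{hk} is \eqref{closed}. Let $k\ne\pm1$. On $(0,2\pi)$ we have $g+g''=-2\cos\tau$, and $g'(0+)=\pi$, $g'(2\pi-)=-\pi$. Integrating by parts twice,
\[
0=\frac1{2\pi}\int_0^{2\pi}(g+g'')e^{-ik\tau}\dd\tau=(1-k^2)g_k-1 .
\]
The definition of $h$ gives $2\pi h_k=g_kc_k$, and \eqref{hk} follows.
\end{proof}

\begin{prop}\label{key}
We have $Q(h)=\Ar_*>0$, and
\begin{equation}\label{main}
L_f^2\ge4\Ar_*Q(f)\qquad\text{for every }f\in W^{1,2}_{per}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{fourier} and \eqref{hk}, $2B(h,f)=L_f$. Hence $Q(h)=\frac12L_h=\Ar_*$, which is positive because $h$ is, and
\[
Q(f-\lambda h)=\Ar_*\lambda^2-L_f\lambda+Q(f)\qquad(\lambda\in\R).
\]
By \eqref{wirt}, this quadratic polynomial is nonpositive at $\lambda=f_0/h_0$. It therefore has a real root, and its discriminant is nonnegative.
\end{proof}

\section{Enhanced semidefinite relaxation}

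\subsection{Equivalence of problems}

In this subsection the data are arbitrary: real symmetric $n\times n$ matrices $P_l$, vectors $q_l$ and numbers $r_l$ ($0\le l\le d$), a linear system $Ax=b$, and a set $\C\subseteq\R^n$. Put $\Phi_l(x,X)=\tr(P_lX)+2q_l^Tx+r_l$. The enhanced semidefinite relaxation of the quadratic program
\begin{equation}\label{gen}
\min\ \Phi_0(x,xx^T)\qquad\text{s.t.}\quad\Phi_l(x,xx^T)\le0\ \ (1\le l\le d),\quad Ax=b,\quad x\in\C
\end{equation}
is the following problem in $x$ and a symmetric matrix $X$:
\begin{equation}\label{rel}
\begin{array}{rl}
\min&\Phi_0(x,X)\\
\text{s.t.}&\Phi_l(x,X)\le0\ \ (1\le l\le d),\quad Ax=b,\quad x\in\C,\\
&AX=bx^T,\quad X\succeq xx^T .
\end{array}
\end{equation}

\begin{thm}\label{thmgen}
Suppose that $y^TP_ly\ge0$ whenever $Ay=0$, for $l=0,\dots,d$. Then \eqref{gen} and \eqref{rel} have the same optimal value. If $(x,X)$ is optimal for \eqref{rel}, then $x$ is optimal for \eqref{gen}. If $x$ is optimal for \eqref{gen}, then $(x,xx^T)$ is optimal for \eqref{rel}.
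\end{thm}

\begin{proof}
Problem \eqref{gen} is \eqref{rel} restricted to $X=xx^T$. Let $(x,X)$ be feasible for \eqref{rel}. The matrix $Y=X-xx^T\succeq0$ satisfies $AY=0$, so its spectral decomposition has the form $Y=\sum_jy_jy_j^T$ with $Ay_j=0$. Consequently
\[
\Phi_l(x,X)-\Phi_l(x,xx^T)=\sum_jy_j^TP_ly_j\ge0\qquad(0\le l\le d).
\]
Thus replacing $X$ by $xx^T$ preserves feasibility and does not increase the objective. All three assertions follow.
\end{proof}

\begin{rem}
In \cite[Theorem 5.1]{ST}, $\C$ is given by a linear matrix inequality, $P_l\succeq0$ for $l\ge1$, and $P_0+\frac12(V^TA+A^TV)\succeq0$ for some $V$. Restricting these forms to $\ker A$ gives our hypothesis, so that theorem is included. The identity $AY=0$ is used in \cite{ST} and \cite[Proposition 2.2]{ST2}. By working on $\ker A$ we avoid having to find $V$.
\end{rem}

\subsection{Application to the inverse Wulff problem}

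We return to the data $P_0$, $A$, $b$ of Section 3.

\begin{thm}\label{thmexact}
For every $N\ge1$, problem \eqref{QP} is feasible and has the same finite optimal value as its enhanced semidefinite relaxation
\begin{equation}\label{SDP}
\min\ \tr(P_0X)\qquad\text{s.t.}\quad Ax=b,\quad AX=bx^T,\quad X\succeq xx^T,\quad x\in\C_N .
\end{equation}
If $(x,X)$ is optimal for \eqref{SDP}, then $x$ is optimal for \eqref{QP}. If $x$ is optimal for \eqref{QP}, then $(x,xx^T)$ is optimal for \eqref{SDP}.
\end{thm}

\begin{proof}
The vector $x=(1,0,\dots,0)^T$ is feasible, with $F=G=I/N$. By \eqref{dict} and \eqref{main},
\[
x^TP_0x\ge-\frac{\|Ax\|^2}{4\Ar_*}\qquad\text{whenever }x_0^I=0 .
\]
Each of the equations $Ax=b$ and $Ax=0$ includes $x_0^I=0$. For $Ax=b$ the inequality shows that the optimal value is finite. For $Ax=0$ it is the hypothesis of Theorem \ref{thmgen}, with $d=0$.
\end{proof}

\section{Convergence analysis}

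\begin{thm}\label{thmconv}
Let $\sigma^N$ be an optimal solution of \eqref{PN}. Then
\[
1\le\lim_{N\to\infty}\Pi_{\sigma^N}(\Gamma)=\inf_{\sigma\in\K}\Pi_\sigma(\Gamma)=\frac{\Ar_*}{\Ar}.
\]
\end{thm}

\begin{proof}
Consider the Fej\'er kernel and the Fej\'er mean of $h$:
\[
\Psi_N(\theta)=\sum_{|k|<N}\Bigl(1-\frac{|k|}N\Bigr)e^{ik\theta}=\frac1N\Bigl|\sum_{p=1}^Ne^{ip\theta}\Bigr|^2,\qquad
h^N(\theta)=\sum_{|k|<N}\Bigl(1-\frac{|k|}N\Bigr)h_ke^{ik\theta}.
\]
By Lemma \ref{lem},
\[
h^N(\theta)=\frac1{2\pi}\int_0^{2\pi}\Psi_N(\theta-\tau)h(\tau)\dd\tau>0,\qquad
\bigl(h^N+(h^N)''\bigr)(\theta)=\frac1{2\pi}\int_\Gamma\Psi_N(\theta-\nu)\dd s\ge0 .
\]
So a positive multiple of $h^N$ is feasible for \eqref{PN}. Together with \eqref{main}, this gives
\[
\frac{\Ar_*}{\Ar}\le\inf_{\sigma\in\K}\Pi_\sigma(\Gamma)\le\Pi_{\sigma^N}(\Gamma)\le\Pi_{h^N}(\Gamma).
\]
The series \eqref{fourier} for $L_h$ and $Q(h)$ converge absolutely, so $L_{h^N}\to2\Ar_*$ and $Q(h^N)\to\Ar_*$ by dominated convergence. Hence the right-hand side tends to $\Ar_*/\Ar$. The lower bound $1$ is the classical anisoperimetric inequality (see the Appendix).
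\end{proof}

The weights $1-|k|/N$ also occur in \cite{ST}, where they are applied to an arbitrary $\sigma\in\K$ and admissibility is checked with Toeplitz matrices. The next two remarks go beyond the statements proved there.

\begin{rem}
An optimal $\sigma^N$ always exists. The tangent of $\Gamma$ is continuous and not constant, so it takes infinitely many values. Hence $f\mapsto\int_\Gamma|f(\nu)|\dd s$ is a norm on trigonometric polynomials of degree less than $N$. The feasible set of \eqref{PN} is a nonempty closed subset of its unit sphere, and is therefore compact.
\end{rem}

\begin{rem}
The same proof yields a rate. Put $u=h-h^N$. Since $L_{h^N}=2B(h,h^N)$, expanding $h=h^N+u$ gives, for large $N$,
\[
\Ar\,\Pi_{h^N}(\Gamma)-\Ar_*=\frac{B(h,h^N)^2}{Q(h^N)}-Q(h)=\frac{B(u,h^N)^2}{Q(h^N)}-Q(u).
\]
Here $u_k=\min(|k|/N,1)\,h_k$. By \eqref{hk} and $|c_k|\le L$ we have $(k^2-1)|h_k|^2=O(k^{-2})$. Thus \eqref{fourier} gives $Q(u)=O(1/N)$ and $B(u,h^N)=O(N^{-1}\log N)$, and so
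\[
0\le\Pi_{\sigma^N}(\Gamma)-\Ar_*/\Ar=O(1/N).
\]
This is the order observed numerically for the capsule in \cite[Table 2]{ST}.
\end{rem}

\section{Conclusions}

The interface energy of a closed curve equals $2B(h,\cdot)$ for an explicit positive function $h$. Because the area form has only one positive direction, this implies inequality \eqref{main}. That inequality makes the objective of \eqref{QP} convex and bounded below on the affine space $Ax=b$, which explains why the relaxation is exact. It also identifies the optimal ratio as $\Ar_*/\Ar$. The Fej\'er means of $h$ reach this value up to $O(1/N)$ without the use of a semidefinite solver.

\section*{Appendix}

For completeness we prove that $\Pi_\sigma(\Gamma)\ge1$ for $\sigma\in\K$. The argument is Schmidt's proof of the isoperimetric inequality (see \cite[Section 1-7]{doCarmo}), with the Wulff shape in place of the disc.

We may assume $|W_\sigma|>0$. Choose $r>0$ and translate $\Gamma$ so that $\Gamma$ and $rW_\sigma$ project onto the same interval $J$ of the first axis. The compact convex set $rW_\sigma$ is the region between the graphs of two continuous functions $\varphi_-\le\varphi_+$ on $J$. A leftmost and a rightmost point split $\Gamma$ into an arc $\Gamma_-$ leading from the former to the latter and an arc $\Gamma_+$ leading back. For $(x_1,x_2)\in\Gamma_\pm$, the point $\bm w=(x_1,\varphi_\pm(x_1))^T$ lies in $rW_\sigma$, so
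\[
r\sigma(\nu)\ge-\bm w^T\bm n(\nu)=x_1\,\partial_sx_2-\varphi_\pm(x_1)\,\partial_sx_1 .
\]
We integrate over $\Gamma$. The first term gives $\Ar$ by Green's formula, and the integral of $\varphi_\pm(x_1)\,\partial_sx_1$ over $\Gamma_\pm$ depends only on the endpoints of the arc. Hence
\[
rL_\sigma\ge\Ar+\int_J(\varphi_+-\varphi_-)\dd x_1=\Ar+r^2|W_\sigma|\ge2r\sqrt{\Ar\,|W_\sigma|},
\]
which is the claim.

\end{document}
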